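# Optimal Gradient Complexity of Penalized Sums of Smooth Convex Losses: $N^{1/3}$ for Capped-$\ell_1$ and $N^{1/2}$ for the Exponential Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the gradient complexity of variance-reduced Difference-of-Convex-functions Algorithms (DCA) can be lowered when the objective is an average of $N$ convex $L$-smooth losses plus a separable concave penalty. Let $\Delta$ bound the initial objective gap. For the capped-$\ell_1$ penalty, we find an $\epsilon$-critical point in expectation with $\mathcal O(N+N^{1/3}L\Delta/\epsilon^2)$ gradient evaluations. This is below the $N^{1/2}$ barrier of general nonconvex large sums. For piecewise linear penalties with $P$ kinks, the factor becomes $\min\{(PN)^{1/3},N^{1/2}\}$. We prove matching lower bounds for all randomized algorithms whenever the term in $\epsilon$ exceeds a constant multiple of $N$. In the same regime, the exponential, log-sum and minimax concave penalties require the full factor $N^{1/2}$. The hard instances are least squares problems in which each loss contains a block of observations. Their dimension and penalty parameters depend on $N,P,L,\Delta,\epsilon$.

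**Keywords:** DC programming, variance reduction, capped-$\ell_1$, oracle complexity, lower bound

## 1. Introduction

This paper deals with the sparse learning problem

$$(S)\quad \min\{F(x)=f(x)+r(x):x\in\mathbb R^n\},\qquad f=\frac1N\sum_{i=1}^Nf_i,\qquad r(x)=\sum_j\eta_j(\|x_{(j)}\|).$$

Each $f_i:\mathbb R^n\to\mathbb R$ is convex and $L$-smooth, and the groups $x_{(j)}$ partition the coordinates. Each penalty $\eta_j:[0,\infty)\to[0,\infty)$ is concave, nondecreasing and Lipschitz, with $\eta_j(0)=0$. Two standard choices are the capped-$\ell_1$ penalty $\lambda\min\{1,\alpha s\}$ and the exponential penalty $\lambda(1-e^{-\alpha s})$.

A penalty has *at most $P$ kinks* if it is affine on each of at most $P+1$ intervals that partition $[0,\infty)$. The value $P=\infty$ imposes no restriction. For $P\ge1$ we write

$$\Gamma=\min\{(PN)^{1/3},\,N^{1/2}\}.$$

**Related works and our motivation.** Le Thi et al. (2022) introduced DCA-SVRG and DCA-SAGA for a class of DC programs containing $(S)$. When the subtracted part of the regularizer is smooth, they obtained the gradient complexities $\mathcal O(N^{2/3}/\epsilon^2)$ and $\mathcal O(N+N^{3/4}/\epsilon^2)$. Two of their three applications combine a convex loss with one of the two penalties above. The capped-$\ell_1$ penalty falls outside their complexity bounds because of its kink.

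Recursive estimators lower the exponent of $N$ to $1/2$ (Phan et al., 2024; Nguyen et al., 2025). Xu et al. (2019) attain this exponent for every regularizer with a computable proximal map, including capped-$\ell_1$. For general smooth nonconvex sums it is optimal. This was shown under average smoothness by Fang et al. (2018) and Zhou and Gu (2019), and under individual smoothness by Peng et al. (2026).

Those lower bounds place the nonconvexity in the unknown losses. In $(S)$ the losses are convex, and all nonconvexity lies in a known penalty. We ask what the best exponent is in this case, and whether it depends on the penalty.

**Paper's contribution.** The exponent does depend on the penalty, and the nonsmooth penalty is the easier one. Theorem 1 gives an algorithm with complexity $\mathcal O(N+\Gamma L\Delta/\epsilon^2)$. Theorems 4 and 7 show that the second term cannot be improved once it exceeds a constant multiple of $N$. In that regime, the worst-case complexities over all dimensions and penalty parameters are as follows.

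| Penalty | Gradient evaluations |
|---|---|
| Capped-$\ell_1$ | $\Theta(N^{1/3}L\Delta/\epsilon^2)$ |
| At most $P$ kinks | $\Theta(\min\{(PN)^{1/3},N^{1/2}\}L\Delta/\epsilon^2)$ |
| Exponential, log-sum, minimax concave | $\Theta(N^{1/2}L\Delta/\epsilon^2)$ |

The upper bound rests on a new variance estimate. After $t$ steps of comparable length, the usual bound on the variance of a sampled gradient difference grows like $t^2$. With convex losses and a bounded number of kinks, we show that it grows only like $t^{3/2}$.

**Comparison with related works.** Our gradient estimator is a dyadic version of the nested estimator of Zhou et al. (2018). The proximal step is the one used by Gong et al. (2013) and Xu et al. (2019). The variance estimate and the batch sizes that it permits are new. To our knowledge, no exponent below $1/2$ was known for capped-$\ell_1$ uniformly in the dimension and the penalty parameters.

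The lower bounds borrow several ideas:

- the chain of Carmon et al. (2020);
- the disjoint copies of Fang et al. (2018) and Zhou and Gu (2019);
- the spreading of a weak signal over many components, from Peng et al. (2026);
- the Gaussian conditioning argument of Simchowitz et al. (2018).

A quadratic loss cannot hide a link behind a flat region, as the nonlinear chains do. We instead hide each link as a planted submatrix below the message passing threshold (Deshpande and Montanari, 2015; Hajek et al., 2015). Our comparison with a scalar Gaussian channel is in the spirit of Celentano et al. (2020). The recent preprint arXiv:2612.32206 proves an $\Omega(\epsilon^{-2})$ bound for deterministic algorithms on a quadratic plus a convex function. Our subject is the dependence on $N$, for randomized algorithms.

## 2. Background

The norm $\|\cdot\|$ is the Euclidean or operator norm. We write $x_+$ and $x_-$ for the positive and negative parts of $x$. The letters $c,C$ denote positive absolute constants that may change from line to line.

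Set $r_1(x)=\sum_j\eta_j'(0^+)\|x_{(j)}\|$ and $r_2=r_1-r$. Both functions are convex. With $G=\frac L2\|\cdot\|^2$, $h_i=G-f_i$ and $H=\frac1N\sum_ih_i$, problem $(S)$ takes the form studied by Le Thi et al. (2022). Their measure of criticality is

$$\mathcal C(x)=\operatorname{dist}\big(\partial(G+r_1)(x),\partial(H+r_2)(x)\big)=\operatorname{dist}\big(0,\nabla f(x)+\partial r_1(x)-\partial r_2(x)\big).$$

A point is *critical* if $\mathcal C(x)=0$ and *$\epsilon$-critical* if $\mathcal C(x)\le\epsilon$.

An algorithm is given the penalties and a starting point $x^{\rm in}$ with $F(x^{\rm in})-\inf F\le\Delta$. It learns about the losses by evaluating $\nabla f_i(x)$. The pairs $(i,x)$ and the output are arbitrary measurable functions of earlier answers and a random seed. All other computation is free.

Replacing $f_i(x)$ and $\eta_j(s)$ by $af_i(x/b)$ and $a\eta_j(s/b)$ multiplies $L$, $\Delta$ and $\mathcal C$ by $a/b^2$, $a$ and $a/b$. Hence only the ratio $L\Delta/\epsilon^2$ matters in a lower bound.

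We use four standard facts.

1. A convex $L$-smooth function $g$ on $\mathbb R^n$ satisfies $\|\nabla g(x)-\nabla g(y)\|^2\le L\langle\nabla g(x)-\nabla g(y),x-y\rangle$ (Nesterov, 2004, Theorem 2.1.5).
2. If $X$ has independent entries in $[0,1]$ and $\|v\|=1$, then $\mathbb P(\langle v,X-\mathbb EX\rangle>t)\le e^{-2t^2}$ for $t\ge0$ (Hoeffding's inequality).
3. A $d\times d$ standard Gaussian matrix has norm above $2\sqrt d+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
4. The unit sphere of $\mathbb R^d$ contains a set $\mathcal N$ of at most $5^d$ points such that $\|w\|\le2\max_{v\in\mathcal N}\langle v,w\rangle$ for all $w$ (Vershynin, 2018, Chapter 4).

## 3. An Upper Bound by Nested Variance Reduction

For $u\ge0$, let $\pi_j(u)$ be the smallest minimizer of $\eta_j(s)+2L(s-u)^2$ over $s\ge0$. Define $\operatorname{prox}(z)$ by rescaling each group $z_{(j)}$ to the length $\pi_j(\|z_{(j)}\|)$. This point is a global minimizer of $r(x)+2L\|x-z\|^2$. For capped-$\ell_1$, $\pi_j(u)$ is the better of $u$ and $(u-\lambda\alpha/(4L))_+$.

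Let $\bar P=\min\{P,\sqrt N\}$, so that $\Gamma=(\bar PN)^{1/3}$. Let $M$ be the largest power of two not exceeding $N/\Gamma$, and put

$$b_l=\big\lceil200\,\bar P^{1/2}M^{1/4}2^{5l/4}\big\rceil,\qquad 0\le l<\log_2M.$$

**Algorithm 1** Proximal steps with nested variance reduction

> **Initialization:** $x^{-1}=x^{\rm in}$ and $t=-1$.
>
> **repeat**
>
> 1. If $t=-1$ or $M$ divides $t$, set $v^t=\nabla f(x^t)$.
> 2. Otherwise, let $2^l$ be the largest power of two dividing $t$ (we call $l$ the *level* of $t$), and let $t^-=t-2^l$. Draw $b_l$ indices $I_t$ uniformly with replacement, and set
> $$v^t=v^{t^-}+\frac1{b_l}\sum_{i\in I_t}\big(\nabla f_i(x^t)-\nabla f_i(x^{t^-})\big).$$
> 3. Set $z^{t+1}=x^t-v^t/(4L)$, $x^{t+1}=\operatorname{prox}(z^{t+1})$ and $t=t+1$.
>
> **until** the prescribed number of steps is reached.

**Theorem 1** *In problem $(S)$, suppose that every $\eta_j$ has at most $P$ kinks, where $1\le P\le\infty$, and that $F(x^{\rm in})-\inf F\le\Delta$. Then Algorithm 1 has the following properties.*

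1. *$\sum_{t\ge0}\mathbb E\,\mathcal C(x^t)^2\le104L\Delta$.*
2. *Almost surely, all limit points of $\{x^t\}$ are critical.*
3. *For $T=\lceil104L\Delta/\epsilon^2\rceil$, a point $\hat x$ drawn uniformly from $x^1,\dots,x^T$ satisfies $\mathbb E\,\mathcal C(\hat x)\le\epsilon$. Computing it takes $\mathcal O(N+\Gamma L\Delta/\epsilon^2)$ gradient evaluations.*

We write

$$d^t=x^{t+1}-x^t,\quad e^t=v^t-\nabla f(x^t),\quad g^t=4L(z^t-x^t),\quad \rho^t=\nabla f(x^t)+g^t.$$

Let $t\ge0$ and $\xi\in\partial r_2(x^t)$. The point $x^t$ also minimizes the convex function $r_1(x)-\langle\xi,x\rangle+2L\|x-z^t\|^2$, so $g^t\in\partial r_1(x^t)-\xi$. Since $g^{t+1}=-v^t-4Ld^t$, we obtain

$$\mathcal C(x^{t+1})\le\|\rho^{t+1}\|\le\|e^t\|+5L\|d^t\|,\qquad t\ge-1.\tag{1}$$

The proof of the theorem relies on the next lemma, which holds along every sample path.

**Lemma 2** *Let $0\le s<t\le s+M$ and $S=\sum_{\tau=s}^{t-1}\|d^\tau\|^2$. Then*

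$$V(s,t):=\frac1N\sum_{i=1}^N\|\nabla f_i(x^t)-\nabla f_i(x^s)\|^2\le\sqrt{\bar P(t-s)}\,\Big(5L^2S+\tfrac12\|\rho^s\|^2+\tfrac12\|\rho^t\|^2\Big).$$

**Proof** We have $\|x^t-x^s\|^2\le(t-s)S$. If $\bar P=\sqrt N$, then $t-s\le M\le\bar P$, and smoothness alone gives the claim. Assume therefore that $\bar P=P$.

Fix a group $j$ and write $\pi=\pi_j$. Comparing the minimization problems at two values of $u$ shows that $\pi$ is nondecreasing. Also $\pi(u)\le u$, because $\eta_j$ is nondecreasing.

Consider an interval on which $\eta_j$ has constant slope $w$. Its preimage under $\pi$ is an interval. There, $\pi(u)$ is the projection of $u-w/(4L)$ onto a fixed closed interval, so $\pi$ is $1$-Lipschitz. Put

$$\pi_c(u)=\int_0^u\pi'(u')\,du',\qquad J=\pi-\pi_c.$$

The three functions $\pi_c(u)$, $u-\pi_c(u)$ and $J(u)$ are nondecreasing, and $J$ takes at most $P+1$ values.

Let $u_\tau=\|z^\tau_{(j)}\|$, $\pi_\tau=\pi(u_\tau)$ and $J_\tau=J(u_\tau)$. The vectors $x^\tau_{(j)}$ and $g^\tau_{(j)}$ are nonnegative multiples of one unit vector, with lengths $\pi_\tau$ and $4L(u_\tau-\pi_\tau)$. Hence

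$$\begin{aligned}\langle g^t_{(j)}-g^s_{(j)},x^t_{(j)}-x^s_{(j)}\rangle&\ge4L\big((u_t-\pi_t)-(u_s-\pi_s)\big)(\pi_t-\pi_s)\\&\ge-4L\,|J_t-J_s|\,\|x^t_{(j)}-x^s_{(j)}\|.\end{aligned}$$

The second inequality uses $u-\pi=(u-\pi_c)-J$ and the monotonicity of $u-\pi_c$ and $\pi$.

Next, $|J_{\tau+1}-J_\tau|\le|\pi_{\tau+1}-\pi_\tau|\le\|d^\tau_{(j)}\|$. Erasing the loops of the walk $J_s,\dots,J_t$ leaves at most $P$ of its steps. The Cauchy–Schwarz inequality then gives

$$|J_t-J_s|^2\le P\sum_{\tau=s}^{t-1}\|d^\tau_{(j)}\|^2.$$

Summing over the groups, we find $\langle g^t-g^s,x^t-x^s\rangle\ge-4L\sqrt{PS}\,\|x^t-x^s\|$. By Fact 1,

$$V(s,t)\le L\langle\nabla f(x^t)-\nabla f(x^s),x^t-x^s\rangle\le L\big(\|\rho^s\|+\|\rho^t\|+4L\sqrt{PS}\big)\sqrt{(t-s)S}.$$

We conclude with $L\|\rho\|\sqrt S\le\frac12\|\rho\|^2+\frac12L^2S$ and $P\ge1$. ■

**Proof** [Proof of Theorem 1] 1. Fix any $T\ge1$ and define

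$$\mathcal D=\sum_{t=-1}^{T-1}\mathbb E\|d^t\|^2,\qquad\mathcal V=\sum_{t=-1}^{T-1}\mathbb E\|e^t\|^2,\qquad\mathcal R=\sum_{t=0}^{T}\mathbb E\|\rho^t\|^2.$$

These sums are finite, since each iterate takes finitely many values. By (1), $\mathcal R\le2\mathcal V+50L^2\mathcal D$.

If $t$ has level $l$, then $e^t-e^{t^-}$ is centered given everything that precedes the draw of $I_t$. Thus

$$\mathbb E\|e^t\|^2\le\mathbb E\|e^{t^-}\|^2+\mathbb EV(t^-,t)/b_l.$$

Unroll this recursion down to a multiple of $M$, where the error vanishes. Each step clears the lowest nonzero binary digit. An index $s$ of level $l$ therefore occurs in the expansion of $t$ only if $s\le t<s+2^l$. Moreover, the intervals $[s^-,s]$ of a given level are disjoint. Lemma 2 yields

$$\mathcal V\le\Big(\sum_l\frac{\bar P^{1/2}2^{3l/2}}{b_l}\Big)\Big(5L^2\mathcal D+\frac{\mathcal R}2\Big)\le\frac{30L^2\mathcal D+\mathcal V}{200(2^{1/4}-1)}\le\frac{30L^2\mathcal D+\mathcal V}{31}.$$

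Hence $\mathcal V\le L^2\mathcal D$.

The definition of $x^{t+1}$ gives $r(x^{t+1})+\langle v^t,d^t\rangle+2L\|d^t\|^2\le r(x^t)$. Together with the smoothness of $f$, this implies

$$F(x^{t+1})\le F(x^t)-\langle e^t,d^t\rangle-\tfrac32L\|d^t\|^2\le F(x^t)+\frac{\|e^t\|^2}{2L}-L\|d^t\|^2.$$

Summing gives $L\mathcal D\le\Delta+\mathcal V/(2L)$, so $\mathcal D\le2\Delta/L$. Therefore $\mathcal R\le52L^2\mathcal D\le104L\Delta$, and we let $T\to\infty$.

2. By part 1, $\mathcal C(x^t)\to0$ almost surely. The maps $\partial r_1$ and $\partial r_2$ are locally bounded and have closed graphs, so every limit point is critical.

3. The bound on $\mathbb E\,\mathcal C(\hat x)$ follows from part 1 and Jensen's inequality. The number of gradient evaluations is at most

$$N\Big(2+\frac TM\Big)+\sum_l\frac{2b_lT}{2^l}=\mathcal O\Big(N+\frac{NT}M+T\sqrt{\bar PM}\Big).$$

Finally, $N/M\le2\Gamma$ and $\sqrt{\bar PM}\le\Gamma\le N$. ■

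**Remark 3** *Algorithm 1 needs no table of gradients. It only has to keep the pairs $(x^s,v^s)$ for $s=t,t^-,(t^-)^-,\dots$, which amounts to $\mathcal O(1+\log N)$ vectors.*

## 4. Matching Lower Bounds

In this section we restrict $(S)$ to least squares with one common coordinatewise penalty:

$$(LS)\quad\min_{\beta\in\mathbb R^n}\ \frac1{2N}\sum_{i=1}^N\|X_i\beta-y_i\|^2+\sum_{a=1}^n\eta(|\beta[a]|).$$

Here the $X_i$ are matrices, and $\beta[a]$ denotes a coordinate. We call the data *admissible* if $\|X_i\|^2\le L$ for all $i$ and the gap at the starting point is at most $\Delta$.

### 4.1 The First Lower Bound: Piecewise Linear Penalties

**Theorem 4** *There are absolute constants $c,C>0$ with the following property. Let $N,P\ge1$ be integers, and suppose that $\Gamma L\Delta/\epsilon^2\ge CN$. Then there exist a dimension $n$, a starting point and a penalty $\eta$ such that:*

1. *The dimension is polynomial in $N$ and $L\Delta/\epsilon^2$. The penalty has at most $P$ kinks, and it is a capped-$\ell_1$ penalty if $P=1$.*
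2. *For every randomized algorithm making at most $c\,\Gamma L\Delta/\epsilon^2$ gradient evaluations, there are admissible data for $(LS)$ on which its output is $\epsilon$-critical with probability at most $1/10$.*

The proof starts from a random quadratic chain. Fix $\mu=10^{-2}$ and $\delta=10^{-5}$. Fix also $\theta>0$ such that $1/\theta$ is an integer and

$$20\sqrt\theta\,\big(2+\sqrt{6\ln(e/\theta)}\big)\le\delta.$$

Set $K=9/\theta$ and $\kappa_0=12K^2/\delta$. All of these are absolute constants.

Let $N_0\ge1$ and $T\ge2$ be integers, and let $D$ be a multiple of $1/\theta$. Put $k=\theta D$ and $\bar s=10^4/\sqrt k$. Draw independently:

- vectors $\zeta_1,\dots,\zeta_T\in\{0,1\}^D$ with independent Bernoulli$(\theta)$ entries;
- standard Gaussian $D\times D$ matrices $Z_{i,j}$, for $1\le i\le N_0$ and $2\le j\le T$.

Write $u_j=\zeta_j/\sqrt k$, $\bar u=\mathbf 1/\sqrt k$ and $A_{i,j}=u_ju_{j-1}^\top+5\sqrt{N_0/D}\,Z_{i,j}$. For $x=(x_1,\dots,x_T)\in(\mathbb R^D)^T$, define

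$$\phi_i(x)=\frac\mu2\|x\|^2+4\sum_{j=1}^T(\langle\bar u,x_j\rangle-1)^2-\langle u_1,x_1\rangle-\sum_{j=2}^T\langle x_j,A_{i,j}x_{j-1}\rangle,\qquad\Phi=\frac1{N_0}\sum_{i=1}^{N_0}\phi_i.$$

We need two lemmas, both proved in the appendix. The first says that approximate KKT points of $\Phi$ on the orthant correlate with $u_T$. The second says that such a correlation is expensive to obtain.

**Lemma 5** *There is an event $\mathcal E$ of probability at least $1-CN_0Te^{-cD}$ on which the following hold for every $\kappa\ge\kappa_0$.*

1. *For all $i,j$, we have $\|u_j\|^2\le2$, $\|\nabla^2\phi_i\|\le K\sqrt{N_0}$ and $\|\nabla\Phi(0)\|\le K\sqrt T$.*
2. *For all $x$, we have $\Phi(x)+\frac\kappa2\|x_-\|^2\ge\Phi(0)+\frac\mu{12}\|x\|^2-300K^2T$.*
3. *Suppose that $\|\nabla_j\Phi(x)+g_j\|\le\delta/4$ for every block $j$, and that every coordinate satisfies*
$$\begin{cases}g[a]\le\kappa x[a]&\text{if }x[a]\le0,\\0\le g[a]\le\delta x[a]/4&\text{if }0<x[a]<\bar s,\\g[a]\ge0&\text{if }x[a]\ge\bar s.\end{cases}\tag{2}$$
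*Then $v=(x_T)_+$ satisfies $\langle u_T,v\rangle>3\sqrt\theta\,\|v\|$.*

**Lemma 6** *Suppose that a randomized algorithm evaluates at most $\theta N_0T$ gradients $\nabla\phi_i$ and returns $v\in\mathbb R^D$. Then*

$$\mathbb P\big(\mathcal E\text{ holds and }\langle u_T,v\rangle>3\sqrt\theta\,\|v\|\big)\le\exp(CN_0T\ln D-cD).$$

To make the $\phi_i$ convex, we must add curvature of order $\sqrt{N_0}$. The proof below cancels this curvature with the kinks of auxiliary variables, at a cost of order $N_0/P$ in smoothness. All components share that cost, so $N/N_0$ independent chains can be run side by side without increasing its order when $N_0\approx(PN)^{2/3}$.

**Proof** [Proof of Theorem 4] Replacing $P$ by $\min\{P,\lfloor\sqrt N\rfloor\}$ changes $\Gamma$ by at most a factor of two. We may thus assume that $P\le\Gamma=(PN)^{1/3}\le\sqrt N$.

*Step 1: the instance.* Set

$$N_0=\lfloor\Gamma^2\rfloor,\quad N_1=\lfloor N/N_0\rfloor,\quad\kappa=\kappa_0\sqrt{N_0},\quad h=\frac\delta{16\kappa\sqrt D},\quad B=\Big\lceil\frac{\bar s}{Ph}\Big\rceil.$$

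Then $\kappa=\mathcal O(\Gamma)$ and $B=\mathcal O(\Gamma/P)$. To each coordinate $x[a]$ of a chain, attach variables $z[a,1],\dots,z[a,B]$. Write

$$\hat z_{a,l}=\sqrt B\,z[a,l],\qquad\hat x_{a,l}=x[a]-(l-1)Ph,\qquad\Psi(x,z)=\frac\kappa2\sum_{a,l}(\hat z_{a,l}-\hat x_{a,l}-Ph)^2.$$

Take $N_1$ independent chains $(\phi_i^\nu)_i$, with separate variables $(x^\nu,z^\nu)$. For $\nu\le N_1$ and $i\le N_0$, define the loss

$$f_{\nu,i}=\frac N{N_0}\Big(\phi_i^\nu(x^\nu)+\frac\kappa2\|x^\nu-BPh\mathbf 1\|^2\Big)+\sum_{\nu'=1}^{N_1}\Psi(x^{\nu'},z^{\nu'}).$$

The remaining $N-N_0N_1$ losses consist of the last sum alone.

Assume that $\mathcal E$ holds for every chain. By Lemma 5, the Hessian of the term in parentheses lies between $\frac\kappa2I$ and $2\kappa I$. Each loss is therefore a sum of squares of affine functions, up to an irrelevant constant. It is $L_0$-smooth with

$$L_0=2\kappa N/N_0+2\kappa B=\mathcal O(N/\Gamma+\Gamma^2/P)=\mathcal O(N/\Gamma).$$

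The regression coefficients are the shifted variables $x^\nu[a]+3\omega$ and $z^\nu[a,l]+\omega$, for a large number $\omega$. The penalty is

$$\eta(s)=\kappa h\sqrt B\sum_{p=1}^P\min\big\{s,\ \omega+2ph/\sqrt B\big\}.$$

It has $P$ kinks and Lipschitz constant $\Lambda=\kappa hP\sqrt B$. For $P=1$ it is a capped-$\ell_1$ penalty. The objective splits as $F=\sum_\nu F^\nu(x^\nu,z^\nu)$, and $\mathcal C^2$ splits in the same way. Steps 2–4 concern one copy, whose index we omit.

*Step 2: choice of $\omega$.* The Hessian form of the smooth part of a copy dominates the fixed positive definite form

$$\frac\kappa2\|x\|^2+\kappa\sum_{a,l}\big(\sqrt Bz[a,l]-x[a]\big)^2.$$

Its gradient at $(x,z)=0$ is bounded uniformly on $\mathcal E$. The elements of $\partial r_1-\partial r_2$ have entries of size at most $2\Lambda$. Hence all $1$-critical points $(x,z)$ lie in a ball that depends neither on $\omega$ nor on the outcome in $\mathcal E$. Choose $\omega\ge2BPh+12\Lambda/\mu$ so that this ball lies in the box $\|(x,z)\|_\infty<\omega$.

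In this box all regression coefficients are positive, and those of $x$ lie beyond the last kink. Expanding the squares shows that the linear terms introduced above cancel. Up to an additive constant, the objective of the copy equals

$$E(x,z)=\Phi(x)+\frac\kappa2\|x\|^2+\kappa\sum_{a,l}\Big[\frac12(\hat z_{a,l}-\hat x_{a,l})^2-h\sum_{p=1}^P(\hat z_{a,l}-2ph)_+\Big].$$

With the same constant, the objective is at least $E(x,z)-\frac\mu{12}\|x\|^2$ everywhere. Indeed, extending the formula for $\eta$ linearly to negative coefficients can only lower the penalty on $z$. The penalty on $x[a]$ falls below its maximum by at most $\Lambda(|x[a]|-\omega)_+\le\Lambda x[a]^2/\omega$.

*Step 3: the gap.* Start at $x=0$ and $\hat z_{a,l}=-(l-1)Ph$. This point lies in the box, and $E=\Phi(0)$ there. We have

$$h\sum_{p=1}^P(\hat z-2ph)_+=\max_{\chi\in\{0,\dots,P\}}\big(h\chi\hat z-h^2\chi(\chi+1)\big)\le\max_{0\le s\le Ph}(s\hat z-s^2).$$

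So the bracket with index $(a,l)$ is at least $\frac12s_l^2-s_l\hat x_{a,l}$ for some $s_l\in[0,Ph]$. Since $\sum_{l'<l}s_{l'}\le(l-1)Ph$,

$$\sum_l\Big(\frac12s_l^2-s_l\hat x_{a,l}\Big)\ge\frac12\Big(\sum_ls_l\Big)^2-x[a]\sum_ls_l\ge-\frac12(x[a]_+)^2.$$

Thus $E\ge\Phi+\frac\kappa2\|x_-\|^2$. By part 2 of Lemma 5, the gap of one copy is at most $300K^2T$.

*Step 4: approximately critical points.* Suppose that the copy is $(\delta/24)$-critical at $(x,z)$. This point lies in the box. There are subgradients $\chi_{a,l}\in[0,P]$ of $\sum_p(\,\cdot\,-2ph)_+$ at $\hat z_{a,l}$ for which the vector $\rho$ with entries

$$\rho_{a,l}=\kappa\sqrt B\,(\hat z_{a,l}-\hat x_{a,l}-h\chi_{a,l}),\qquad\rho_a=\nabla\Phi(x)[a]+\kappa x[a]-\kappa\sum_l(\hat z_{a,l}-\hat x_{a,l})$$

has norm at most $\delta/24$. Put $\sigma_{a,l}=\rho_{a,l}/(\kappa\sqrt B)$.

If $\chi_{a,l}>0$, then $\hat z_{a,l}\ge2h\chi_{a,l}$. If $\chi_{a,l}<P$, then $\hat z_{a,l}\le2h(\chi_{a,l}+1)$. Let $\Pi_b$ denote the projection onto $[0,b]$. Substituting $\hat z_{a,l}=\hat x_{a,l}+h\chi_{a,l}+\sigma_{a,l}$ gives

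$$\Pi_{Ph}(\hat x_{a,l}+\sigma_{a,l}-2h)\le h\chi_{a,l}\le\Pi_{Ph}(\hat x_{a,l}+\sigma_{a,l}).$$

For every real $s$, we have $\sum_l\Pi_{Ph}(s-(l-1)Ph)=\Pi_{BPh}(s)$. Therefore

$$\Big|h\sum_l\chi_{a,l}-\Pi_{BPh}(x[a])\Big|\le2h+\sum_l|\sigma_{a,l}|.$$

Define $g[a]=\kappa\big(x[a]-\Pi_{BPh}(x[a])\big)$. This vector satisfies (2), because $BPh\ge\bar s$. Moreover,

$$|\nabla\Phi(x)[a]+g[a]|\le2\kappa h+|\rho_a|+\frac2{\sqrt B}\sum_l|\rho_{a,l}|.$$

On every block, it follows that $\|\nabla_j\Phi(x)+g_j\|\le2\kappa h\sqrt D+3\|\rho\|\le\delta/4$. By part 3 of Lemma 5,

$$\langle u_T,(x_T)_+\rangle>3\sqrt\theta\,\|(x_T)_+\|.\tag{3}$$

*Step 5: counting evaluations.* Let $\epsilon_0=\frac\delta{24}\sqrt{N_1/2}$ and $\Delta_0=300K^2N_1T$. Consider an algorithm making at most $\theta NT/4\le\theta N_0N_1T/2$ evaluations. Each of them requires at most one gradient from one chain.

Fewer than half of the chains receive more than $\theta N_0T$ evaluations. If the output is $\epsilon_0$-critical, fewer than half of the copies fail to be $(\delta/24)$-critical. Some copy then receives at most $\theta N_0T$ evaluations and satisfies (3).

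For a fixed copy, Lemma 6 bounds the probability of this event: simulate the other chains, and abort if the budget of this copy is exceeded. Take $D=\mathcal O(NT\ln(NT))$ large enough. By union bounds, $\mathcal E$ holds for all chains with probability at least $1/2$. The probability that it does and that the algorithm succeeds is at most $1/20$. Hence some fixed outcome with $\mathcal E$ for all chains has success probability at most $1/10$.

Finally, $L_0\Delta_0/\epsilon_0^2\le C_1NT/\Gamma$ for an absolute constant $C_1$. Choose

$$T=\Big\lfloor\frac{\Gamma L\Delta}{C_1N\epsilon^2}\Big\rfloor,$$

which is at least $2$ by hypothesis. Rescale $(L_0,\epsilon_0)$ to $(L,\epsilon)$. The gap becomes at most $\Delta$, and the budget $\theta NT/4$ is at least $c\,\Gamma L\Delta/\epsilon^2$. The dimension is $n=N_1(B+1)TD$. ■

### 4.2 The Second Lower Bound: Smooth Penalties

Let $\eta_0$ be a penalty with a $1$-Lipschitz derivative, such that $\eta_0'(0)=1$ and $\eta_0''(0)=-1$. Examples are $1-e^{-s}$, $\ln(1+s)$ and the minimax concave penalty $\int_0^s(1-u)_+\,du$.

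**Theorem 7** *There are absolute constants $c,C>0$ with the following property. Fix $\eta_0$ as above, and suppose that $\sqrt NL\Delta/\epsilon^2\ge CN$. Then there exist $\lambda,\alpha>0$ and a dimension polynomial in $N$ and $L\Delta/\epsilon^2$ for which the following holds with $\eta(s)=\lambda\eta_0(\alpha s)$ and starting point $0$. For every randomized algorithm making at most $c\sqrt NL\Delta/\epsilon^2$ gradient evaluations, there are admissible data for $(LS)$ on which its output is $\epsilon$-critical with probability at most $1/10$.*

**Proof** Use one chain with $N_0=N$. Set $\kappa=\kappa_0\sqrt N$, $\lambda=\kappa/\alpha^2$ and $f_i(x)=\phi_i(x)+\frac\kappa2\|x-\mathbf 1/\alpha\|^2$. On $\mathcal E$ these are $2\kappa$-smooth least squares losses, up to constants. Again up to a constant, $F(x)=\Phi(x)+\sum_a\psi(x[a])$, where

$$\psi(s)=\frac\kappa2s^2-\frac\kappa\alpha s+\frac\kappa{\alpha^2}\eta_0(\alpha|s|).$$

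The function $\psi$ is convex and $r_2$ is differentiable. Thus $\mathcal C(x)$ is the least value of $\|\nabla\Phi(x)+g\|$ over vectors $g$ with $g[a]\in\partial\psi(x[a])$.

We have $\psi'(s)\le\kappa s$ for $s<0$, and $\partial\psi(0)=[-2\kappa/\alpha,0]$. For $s>0$,

$$\psi'(s)=\kappa s\Big(1-\frac{1-\eta_0'(\alpha s)}{\alpha s}\Big)\ge0.$$

Since $\eta_0''(0)=-1$, a small enough $\alpha$ ensures $\psi'(s)\le\delta s/4$ on $(0,\bar s)$. Then (2) holds, so every $(\delta/4)$-critical point satisfies (3). Also $\psi(s)\ge\frac\kappa2s_-^2$, so the gap at $0$ is at most $300K^2T$.

Take $D$ as in Step 5 above. By Lemma 6, an algorithm with at most $\theta NT$ evaluations succeeds with probability at most $1/10$ on some outcome in $\mathcal E$. The ratio $L\Delta/\epsilon^2$ of this instance is at most $C_2\sqrt NT$ for an absolute constant $C_2$. Choose $T=\lfloor L\Delta/(C_2\sqrt N\epsilon^2)\rfloor\ge2$ and rescale. ■

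**Remark 8** *i. The lower bounds concern guarantees that are uniform in $n,\lambda,\alpha$. They do not exclude faster rates as $\epsilon\to0$ with these parameters fixed.*

*ii. The losses in $(LS)$ contain blocks of observations, and this cannot be avoided. If each $X_i$ were a single row, evaluating $\nabla f_i$ at $0$ and at one random point would reveal it. An algorithm with free computation would then need only $2N$ evaluations.*

## 5. Applications to Group Variable Selection and Sparse Linear Regression

Consider the multi-class logistic model of Le Thi et al. (2022, Section 5.2) with the Euclidean group norm. It is an instance of $(S)$, in which the rows of the weight matrix are the groups and the intercept has zero penalty. Their sparse linear regression model (Section 5.3) is an instance with groups of size one.

With the capped-$\ell_1$ penalty, Theorem 1 gives the complexity $\mathcal O(N+N^{1/3}L\Delta/\epsilon^2)$ for both models, in the measure $\mathcal C$ and for all $\lambda,\alpha$. Every step is in closed form. By Theorem 7, no such guarantee can hold for all convex smooth losses under the exponential penalty.

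## 6. Conclusion

For convex smooth losses at high accuracy, the exponents $2/3$ and $3/4$ of DCA-SVRG and DCA-SAGA can be replaced by $1/3$ under the capped-$\ell_1$ penalty, and by $1/2$ under the exponential penalty. No randomized algorithm does better uniformly in the dimension and the penalty parameters. The number of kinks interpolates between the two cases, and the advantage disappears at $P\approx\sqrt N$. Algorithm 1 uses the exact proximal map of the penalty. We have not determined whether the exponent $1/3$ is also attained by the usual DCA step, which linearizes the concave part at the current point.

## Appendix

**Proof** [Proof of Lemma 5] For $v\in\mathbb R^D$, let $|v|_*=\max\{\|v\|,\|v\|_1/\sqrt k\}$. The average of the $A_{i,j}$ over $i$ is $u_ju_{j-1}^\top+W_j$, where $\sqrt DW_j/5$ is standard Gaussian. Let $\mathcal E$ be the event that, for all $i,j,v,v'$,

$$\tfrac12\le\|u_j\|^2\le2,\qquad\|Z_{i,j}\|\le3\sqrt D,\qquad\|W_j\|\le15,\qquad|\langle v,W_jv'\rangle|\le\delta|v|_*|v'|_*.$$

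Facts 2 and 3 handle the first three conditions.

For the last one, $W_j$ has at most $(e/\theta)^{2k}$ submatrices of size $k\times k$. By Fact 3 and the choice of $\theta$, each has norm at most $\delta/4$, except with probability $(e/\theta)^{-3k}$. Sort the entries of $v$ by magnitude and cut them into groups of $k$. This writes $v$ as a sum of $k$-sparse vectors whose norms add up to at most $\|v\|+\|v\|_1/\sqrt k\le2|v|_*$. Doing the same for $v'$ gives the last condition.

1. The Hessian $Q$ of $\Phi$ is block tridiagonal. The operator norms of the blocks in any row add up to at most $\mu+8/\theta+34\le K$. For $\phi_i$, the same sum is at most $K\sqrt{N_0}$. Also $\|\nabla_j\Phi(0)\|\le8/\sqrt\theta+\sqrt2\le K$.

2. Let $y=x_+$, $y'=x_-$, $\ell_j=\langle\bar u,y_j\rangle$ and $m_j=\langle u_j,y_j\rangle$. Then $0\le m_j\le\ell_j$ and $|y_j|_*=\max\{\|y_j\|,\ell_j\}$. Hence

$$\langle y,Qy\rangle\ge\mu\|y\|^2+6\sum_j\ell_j^2-2\delta\sum_j\big(\|y_j\|^2+\ell_j^2\big)\ge\frac{2\mu}3\|y\|^2.$$

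It follows that

$$\langle x,Qx\rangle+\kappa\|y'\|^2\ge\frac{2\mu}3\|y\|^2-2K\|y\|\|y'\|+(\kappa-K)\|y'\|^2\ge\frac\mu3\|x\|^2.$$

It remains to use $|\langle\nabla\Phi(0),x\rangle|\le K\sqrt T\|x\|\le\frac\mu{12}\|x\|^2+300K^2T$.

3. Let $R=\max\{1,|y_1|_*,\dots,|y_T|_*\}$ and $R'=\max_j\|y'_j\|$. By (2),

$$\kappa\|y'_j\|\le\|g_j\|\le K+K(R+R')+\delta/4\le3KR+KR'.$$

Thus $KR'\le6K^2R/\kappa\le\delta R/2$.

Write $g=-w+g^0+b$ according to the three cases of (2). Then $w,b\ge0$, $\langle w_j,y_j\rangle=0$ and $\|g^0_j\|\le\delta R/4$. Since $\nabla\Phi(y)=\nabla\Phi(x)+Qy'$, every block of $\nabla\Phi(y)+b-w$ has norm at most $\delta R$.

Put $m_0=1$, $m_{T+1}=0$ and $S_j=m_{j-1}+m_{j+1}$. We obtain

$$w_j=\mu y_j+8(\ell_j-1)\bar u+b_j-S_ju_j-\xi_j,\qquad|\langle\xi_j,v\rangle|\le3\delta R|v|_*\ \text{ for all }v,\tag{4}$$

where $\xi_j$ collects the residual and the terms with $W_j$ and $W_{j+1}^\top$. Taking the inner product with $y_j$ gives

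$$\mu\|y_j\|^2+8(\ell_j-1)\ell_j+\langle b_j,y_j\rangle\le S_jm_j+3\delta R^2.\tag{5}$$

Let $\ell=\max\{1,\ell_1,\dots,\ell_T\}$, so that $S_jm_j\le2\ell^2$. Using $8(\ell_j-1)\ell_j\ge4\ell_j^2-4$ in (5), we get $\ell^2\le2+\frac32\delta R^2$. Using $8(\ell_j-1)\ell_j\ge-2$ instead, we then get

$$\mu\|y_j\|^2+\langle b_j,y_j\rangle\le6+6\delta R^2.$$

Therefore $R^2\le600+600\delta R^2$. This yields $R\le25$, $\ell\le3/2$ and $\langle b_j,y_j\rangle\le7$.

Now let $\hat u_j=u_j/\|u_j\|^2$. We have $\langle\bar u,\hat u_j\rangle=\langle u_j,\hat u_j\rangle=1$, $|\hat u_j|_*\le2$ and $\langle y_j,\hat u_j\rangle\le3$. Since $b$ is supported where $y\ge\bar s$, also $\langle b_j,\hat u_j\rangle\le14\cdot10^{-4}$. By (4), the inequality $\langle w_j,\hat u_j\rangle\ge0$ gives

$$8(\ell_j-1)\ge S_j-\tfrac1{20}.$$

Inserting this into (5) yields

$$S_j(\ell_j-m_j)\le\ell_j/20+3\delta R^2<\tfrac14.$$

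If $m_{j-1}\ge1/2$, then $S_j\ge1/2$. The last two displays give $\ell_j\ge1$ and $\ell_j-m_j\le1/2$, so $m_j\ge1/2$. By induction from $m_0=1$,

$$m_T\ge\tfrac12>75\sqrt\theta\ge3\sqrt\theta\,\|y_T\|.\qquad■$$

**Proof** [Proof of Lemma 6] Fix the seed and give $u_1$ to the algorithm. Let a call $(i,x)$ return all the products $A_{i,j}x_{j-1}$ and $A_{i,j}^\top x_j$, which determine $\nabla\phi_i(x)$. We may assume that there are exactly $q=\lfloor\theta N_0T\rfloor$ calls. Treat the output as block $T$ of an unanswered call number $q+1$.

*Step 1: reduction to independent noise.* Let $i_t$ be the index of call $t$. Let $U_{t,j}$ be the span of the $j$-th blocks of the calls to component $i_t$ up to time $t$. Let $v_{t,j}$ be the unit vector added to this span at time $t$ by Gram–Schmidt, or zero if the span does not grow. Put $o_{t,j}=\langle u_j,v_{t,j}\rangle$.

Consider $A=A_{i_t,j}$. Before call $t$, the algorithm knows $A^\top$ on a subspace $U$ and $A$ on a subspace $U'$. The new information consists of:

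- the projection of $Av_{t,j-1}$ onto $U^\perp$;
- the projection of $A^\top v_{t,j}$ onto $(U'+\mathbb Rv_{t,j-1})^\perp$.

These read $Z_{i_t,j}$ on subspaces of matrix space that are orthogonal to each other and to everything read before. Given the $\zeta_j$ and the past, their noise parts are therefore fresh independent Gaussians.

Let $\gamma=1/(5\sqrt{\theta N_0})$. By projecting and scaling, the answers can be simulated from the observations

$$Y_{t,j,j'}=\gamma\,o_{t,j'}\,\zeta_j+\xi_{t,j,j'},\qquad|j-j'|=1,$$

where the $\xi_{t,j,j'}$ are independent standard Gaussian vectors. We work in this model from now on. The only part of $\mathcal E$ that we use is $\|u_j\|^2\le2$. For $j\ge2$, set

$$s_j(t)=\gamma^2\sum_{\tau\le t}\big(o_{\tau,j-1}^2+o_{\tau,j+1}^2\big),\qquad o_{\tau,T+1}=0.$$

*Step 2: weakly observed blocks stay hidden.* Fix $j\ge2$ and $t\le q+1$, and let $\Pi$ be the orthogonal projection onto $U_{t,j}$. We claim that

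$$\mathbb P\big(s_j(t-1)\le1,\ \|\Pi u_j\|>3\sqrt\theta\big)\le\big(1+\sqrt D/\theta\big)^{2q}\big(e^{-2\theta^4D}+5^{q+1}e^{-\theta^2D/2}\big).\tag{6}$$

Condition on all $\zeta_{j'}$ with $j'\ne j$. At most $2q$ observations, namely the $Y_{\tau,j\pm1,j}$, depend on $\zeta_j$ through the scalar $o_{\tau,j}$. Since $|o_{\tau,j}|\le\theta^{-1/2}$, the mean of each lies on a fixed segment of length at most $\sqrt D/\theta$. The pointwise supremum of the standard Gaussian densities centered on this segment has integral at most $1+\sqrt D/\theta$.

Define a law $\mathbb Q$ by drawing each of these observations independently from the normalized supremum. As joint laws of $\zeta_j$ and the observations,

$$\mathbb P\le(1+\sqrt D/\theta)^{2q}\,\mathbb Q.$$

Under $\mathbb Q$, the only observations whose conditional law depends on $\zeta_j$ have the form $\alpha_m\zeta_j+\xi_m$, with $\alpha_m$ determined by the past. Stop after round $t-1$, or just before $s_j$ would exceed $1$ if that comes first. In the latter case the event in (6) fails, and we set $\Pi=0$. Append one more observation of this form, so that $\sum_m\alpha_m^2=1$.

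The likelihood of $\zeta_j$ is now proportional to $\exp(\langle Y^*,\zeta_j\rangle-\|\zeta_j\|^2/2)$, where $Y^*=\zeta_j+\sum_m\alpha_m\xi_m$. Given $\zeta_j$, for each fixed $\vartheta\in\mathbb R^D$ the process

$$\exp\Big(\mathrm i\Big\langle\vartheta,\sum_{m\le m'}\alpha_m\xi_m\Big\rangle+\frac{\|\vartheta\|^2}2\sum_{m\le m'}\alpha_m^2\Big)$$

is a bounded martingale in $m'$. So $Y^*-\zeta_j$ is standard Gaussian and independent of $\zeta_j$.

Given the observations, the entries of $\zeta_j$ are thus independent Bernoulli variables with means

$$p_a=\frac{\theta\,e^{Y^*[a]-1/2}}{1-\theta+\theta\,e^{Y^*[a]-1/2}}.$$

The $p_a$ are themselves independent and identically distributed. The denominator is the density of $Y^*[a]$ with respect to a standard normal variable $\xi$. Hence

$$\mathbb E_{\mathbb Q}\,p_a^2\le\frac{\theta^2}{1-\theta}\,\mathbb Ee^{2\xi-1}=\frac{e\theta^2}{1-\theta}\le3\theta^2.$$

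By Fact 2, $\|p\|\le2\theta\sqrt D$ except with probability $e^{-2\theta^4D}$.

The projection $\Pi$ is determined by the observations and has rank at most $q+1$. By Facts 2 and 4, $\|\Pi(\zeta_j-p)\|\le\theta\sqrt D$ except with probability $5^{q+1}e^{-\theta^2D/2}$. When both bounds hold, $\|\Pi u_j\|\le3\sqrt\theta$. This proves (6).

*Step 3: information travels slowly along the chain.* The union of the events in (6) over $j$ and $t$ has probability at most $\exp(CN_0T\ln D-cD)$. Suppose that none of them occurs and that $\|u_j\|^2\le2$ for all $j$.

Put $t_1=0$. For $j\ge2$, let $t_j$ be the first $t\le q$ with $s_j(t)>1$, or $\infty$ if there is none. Group the calls by component and consider the last call to each. This gives

$$\sum_{\tau\le t}o_{\tau,j}^2\le9\theta N_0\qquad\text{whenever }t\le\min\{t_j,q\}.\tag{7}$$

Let $\bar t_j=\min_{j'\ge j}t_{j'}$. Suppose that $j\ge2$ and $\bar t_j=t_{j'}<\infty$ with $j'\ge j$. Apply (7) to block $j'+1$, if it exists, up to time $\bar t_j$. Apply it also to block $j'-1$ up to time $\bar t_{j-1}$. Each later call adds at most $2$ to the sum for block $j'-1$. Therefore

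$$25\theta N_0=\gamma^{-2}<\gamma^{-2}s_{j'}(\bar t_j)\le18\theta N_0+2(\bar t_j-\bar t_{j-1}).$$

So $\bar t_j-\bar t_{j-1}>3\theta N_0$. If $t_T$ were finite, we would have $t_T>3\theta N_0(T-1)>q$, which is impossible. Hence $s_T(q)\le1$.

The output $v$ lies in $U_{q+1,T}$, and the event in (6) does not occur for $(j,t)=(T,q+1)$. Thus $\langle u_T,v\rangle\le3\sqrt\theta\,\|v\|$. ■
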